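# Parallel Discrete Sampling via Crude Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semi-log-concave distributions on $\{\pm1\}^n$ can be sampled in RNC given an oracle for their Laplace transform, but the known reductions need the oracle to be correct within a factor $1+O(\epsilon/\sqrt n)$. We show that any polynomial factor is enough, even with adversarial errors, provided that the unnormalized weight of a single point can be evaluated. Without such evaluations a factor $1+O(\epsilon)$ is enough, and this is optimal. For arbitrary distributions, the same crude oracle gives sampling in parallel time $\widetilde O(\sqrt n)$, matching the best known bound for an exact oracle.

Our sampler is a branching version of stochastic localization. The main technical result is that the mean of a typical tilt can be recovered, with polylogarithmic Euclidean error, from values of the logarithmic Laplace transform that are each wrong by $O(\log n)$.

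# 1 Introduction

Sequential reductions from sampling to counting tolerate very poor counts. The reduction of Jerrum, Valiant, and Vazirani [JVV86] uses estimates with small relative error, but Sinclair and Jerrum [SJ89] showed that estimates within a polynomial factor suffice. Their sampler walks up and down the self-reducibility tree, and the exact weights at the leaves correct the errors made higher up. The tree has depth $n$, so this gives no fast parallel algorithm.

Parallel reductions have so far needed much better counts. Let $\mu\propto f$ be a distribution on $\{\pm1\}^n$, where $f\ge0$. Its Laplace transform and exponential tilts are
$$Z(w)=\sum_x f(x)e^{\langle w,x\rangle},\qquad \tau_w\mu(x)=\frac{f(x)e^{\langle w,x\rangle}}{Z(w)}.$$
Following [ES22], we call $\mu$ *$\beta$-semi-log-concave* if $\operatorname{cov}(\tau_w\mu)\preceq\beta I$ for all $w$.

For $\beta=O(1)$, Anari, Huang, Liu, Vuong, Xu, and Yu [Ana+23] sample from $\mu$ in polylogarithmic time given an oracle for $Z$. They use quasi-polynomially many processors, or polynomially many under the stronger hypothesis of transport stability. Anari, Chewi, and Vuong [ACV24, Theorem 4] removed the stronger hypothesis, and allowed the oracle to err by a factor $1+O(\epsilon/\sqrt n)$. This leaves the following question.

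> Do crude counts suffice for parallel sampling, as they do for sequential sampling?

We show that they do. A *$K$-approximate oracle* evaluates an arbitrary fixed measurable function $\hat Z$ satisfying $Z/K\le\hat Z\le KZ$.

**Theorem 1.** *Let $\mu\propto f$ be $\beta$-semi-log-concave, with $\beta\ge1$. Given a $K$-approximate oracle and the ability to evaluate $f$, one can sample from $\mu$ within total variation distance $\epsilon$ in time $\beta\cdot\log(nK/\epsilon)^{O(1)}$ on $(nK/\epsilon)^{O(1)}$ processors. If $K\le1+\epsilon/10$, no evaluations of $f$ are needed.*

The last sentence already contains Theorems 1 and 3 of [Ana+23] and Theorem 4 of [ACV24], and it removes the dimension from the accuracy requirement. When $f$ can be evaluated, we get RNC sampling for every $K=n^{O(1)}$. For example, it is enough to know the order of magnitude of $Z(w)$.

Our second result makes no assumption on $\mu$. The best known parallel time in this case, with an exact oracle, is $\widetilde O(\sqrt n)$ [Ana+25]. A crude oracle achieves the same.

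**Theorem 2.** *For an arbitrary distribution on $\{\pm1\}^n$, the conclusions of Theorem 1 hold with time $\sqrt n\cdot\log(nK/\epsilon)^{O(1)}$.*

As in the sequential setting, crude counts can then be made accurate.

**Corollary 3.** *Given a $K$-approximate oracle and evaluations of $f$, one can estimate any value $Z(w)$ within a factor $1\pm\epsilon$, with probability $1-\epsilon$. The resources are those of Theorem 2 in general, and those of Theorem 1 if $\mu$ is $\beta$-semi-log-concave.*

If crude counts were also available for all products $\mu\otimes\dots\otimes\mu$, one could boost them by taking roots. Our results use an oracle for $\mu$ alone.

Both tolerances in Theorem 1 are best possible, in the following sense.

**Proposition 4.** *(a) For $2\le K\le2^n$, sampling $O(\log K)$-semi-log-concave distributions within distance $1/4$ from a $K$-approximate oracle requires at least $K/8-1$ evaluations of $f$. (b) Without evaluations of $f$, error $\epsilon<1/4$ is unattainable for $K=1/(1-4\epsilon)$, even when $n=1$.*

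Thus, for polylogarithmic $\beta$, polynomially many processors and polylogarithmic time suffice exactly when $K$ is polynomial. Part (a) does not address constant $\beta$. We have not optimized the exponents in Theorems 1 and 2.

### 1.1 Discrete sampling via branching walks

Assume $\epsilon\le1/2$, and set
$$\eta=\epsilon/10,\qquad T=2\log(n/\eta),\qquad \kappa=\max(1,\log K).$$
Stochastic localization is the process $W_t=tX+B_t$, where $X\sim\mu$ and $B$ is an independent Brownian motion. Its drift at $w$ is $m(w)=\operatorname{mean}(\tau_w\mu)=\nabla\log Z(w)$, and $\operatorname{sign}(W_T)$ is nearly a sample from $\mu$. The difficulty is to find the drift, since finite differences of $\log\hat Z$ say almost nothing about it.

The oracle does give access to smoothed means. For $G\sim\mathcal N(0,I)$, let $\bar m(z,\sigma)=\mathbb E[m(z+\sigma G)]$. Let $\mathsf{Smooth}(z,\sigma)$ be the average of independent copies of
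$$\big(\log\hat Z(z+\sigma G)-\log\hat Z(z)\big)\,G/\sigma .$$

**Lemma 5.** *If $0<\sigma^2\le T$ and $\lceil16n^3T/\zeta\rceil$ copies are used, then $\|\mathsf{Smooth}(z,\sigma)-\bar m(z,\sigma)\|\le2\kappa/\sigma$ with probability at least $1-\zeta$.*

This error is polylogarithmic only if $\sigma$ is at least inverse polylogarithmic. At that radius, smoothing can move the mean by nearly $\sqrt n$. We cancel this bias by Richardson extrapolation. For an integer $k\ge2$, put
$$\gamma=\frac1{2000k^6\beta T},\qquad r_j=j^2\gamma,\qquad a_j=2(-1)^{j-1}\binom{2k}{k+j}\Big/\binom{2k}{k},$$
and define
$$b_t(w)=\sum_{j=1}^k a_j\,\bar m\Big(\frac{w}{1+r_j},\ \frac{\sqrt{r_jt}}{1+r_j}\Big).\tag{1}$$
We shrink $w$ as we add noise because $(W_t+\sqrt{rt}\,G)/(1+r)$ has the law of $W_{t/(1+r)}$. At $w=W_t$, every term therefore involves only tilts that are typical for the process.

**Lemma 6.** *Let $\mu$ be $\beta$-semi-log-concave and $0<t\le T$. Then $b_t$ is $2k\beta$-Lipschitz, $\|b_t\|\le2k\sqrt n$ everywhere, and*
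$$\mathbb E\|b_t(W_t)-m(W_t)\|^2\le2^{12}k^4\,4^{-k}\,n\beta T/t .$$

So logarithmically many terms remove the bias. The oracle's contribution to the error remains. We correct it by importance weights and branching, in the following framework.

Fix a mesh $\delta$ that divides $T$. A *particle* is a path $(w_0,w_\delta,\dots,w_t)$ with $w_0=0$ and $t\le T$. An *extension rule* draws a fresh random seed and prolongs the path, by steps
$$w_{r+\delta}\sim\mathcal N(w_r+\delta d_r,\ \delta I),$$
up to a time $t'\in[t,T]$. The drift $d_r$, and the decision to stop at $r$, are functions of the seed, the stage number, and $w_0,\dots,w_r$. The *weight* of the extension is
$$R=\frac{Z(w_{t'})}{Z(w_t)}\exp\Big(\sum_{t\le r<t'}\Big[\tfrac\delta2\big(\|d_r\|^2-n\big)-\langle d_r,w_{r+\delta}-w_r\rangle\Big]\Big),\tag{2}$$
where $r$ ranges over grid times. Let $\hat R$ be the same expression with $\hat Z$ in place of $Z$. We write $\operatorname{round}(y)$ for the random integer in $\{\lfloor y\rfloor,\lceil y\rceil\}$ with mean $y$.

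**Algorithm 1:** Sampling via branching walks

1. Create $N$ particles, each consisting of the point $w_0=0$.
2. For stages $1,\dots,H$: in parallel, extend every particle and replace it by $\operatorname{round}(\hat R)$ copies of the extended path.
3. For every particle that has reached time $T$, let $x=\operatorname{sign}(w_T)$, and add $\operatorname{round}\big(f(x)e^{\langle w_T,x\rangle}/\hat Z(w_T)\big)$ copies of $x$ to a list. If $K\le1+\eta$, add one copy instead.
4. Return a uniformly random entry of the list, or any point if the list is empty.

The *reference run* of a rule applies its $H$ stages to a single particle, without branching, and takes all steps from the true process $W$. The seeds are independent of $W$. We call the rule *$(H,U)$-admissible*, where $U\geq1$, if with probability at least $1-\eta$ the reference run reaches time $T$ and all its weights $R$ are at most $U$.

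**Lemma 7.** *Suppose the rule is $(H,U)$-admissible and $N=\lceil10HUK^2/\eta^2\rceil$. Then the output of Algorithm 1 is within total variation distance $6\eta$ of $\mu$. The length $S$ of the list satisfies*
$$\mathbb E\Big|\frac{\hat Z(0)S}{NZ(0)}-1\Big|\le7\eta .$$
*The expected total number of particles and list entries is at most $(H+3)NK^2$.*

For Theorem 1 we follow the drift (1) by Picard iteration. For Theorem 2 we use a constant drift in each stage, and stop when $\hat R$ becomes large.

### 1.2 Related work

The closest works are [Ana+23; ACV24]. The first introduced stochastic localization [Eld13; EM22] as a parallel reduction from sampling to counting. Both obtain gradients from oracle values one coordinate at a time, which is the source of the factor $\sqrt n$ in the accuracy requirement of [ACV24]. Our use of Picard iteration follows [SL19; ACV24].

For arbitrary distributions, Anari, Gao, and Rubinstein [AGR24] obtained $\widetilde O(n^{2/3})$ rounds, and [Ana+25] obtained $\widetilde O(\sqrt n)$. These algorithms use accurate marginals or means. Section 5 shares with [Ana+25] the constant-drift proposals on dyadic intervals, and the use of the mean's quadratic variation to bound how often they fail. For parallel reductions from counting to sampling, see [Har+26].

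Algorithm 1 is an instance of a classical idea, known as "go with the winners" [AV94] or sequential Monte Carlo [Del04]. It has been applied to diffusion models in [Wu+23], and sequential sampling with imperfect value functions is studied in [Roh+25]. Gradient estimation by Gaussian smoothing is also standard [NS17]. Our contribution is to build, from the crude oracle alone, proposals that need few stages.

Gatmiry, Chen, and Salim [GCS26] bound high time derivatives of the score in terms of the radius of the support. The method behind Lemma 6 is closer to OpenAI's work on log-concave sampling with exact gradients [Ope26]. That work bounds cumulant tensors under every flattening, and integrates by parts so that a factor $\sqrt n$ is paid only once. Proposition 8 is its cumulant lemma, specialized to our setting. We apply this approach to the noising generator, at orders that grow with $n$.

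### 1.3 Organization

Section 2 collects background. Section 3 proves Lemmas 5 and 7, and reduces the theorems to the design of admissible rules. Section 4 proves Lemma 6 and Theorem 1. Section 5 proves Theorem 2 and Corollary 3. Section 6 proves Proposition 4.

## 2 Preliminaries

We use a PRAM with real arithmetic and random Gaussians, and each oracle call takes unit time. The parameters $K$ and $\beta$ are known. "Polynomial" and "polylogarithmic" refer to $nK/\epsilon$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for tensors.

### 2.1 Tilts and stochastic localization

Let $\mathcal L=\log Z$. Then $\nabla\mathcal L=m$ and $\nabla^2\mathcal L(w)=\operatorname{cov}(\tau_w\mu)$. Hence $\|m\|\le\sqrt n$ and $\operatorname{tr}\nabla^2\mathcal L=n-\|m\|^2$. Semi-log-concavity says that $m$ is $\beta$-Lipschitz, and we may assume $\beta\le n$.

We use the following standard facts [EM22]. The law of $X$ given $(W_r)_{r\le t}$ is $\tau_{W_t}\mu$. Thus $m_t:=m(W_t)$ is a martingale for the filtration $\mathcal F_t$ of $W$. Moreover $dW_t=m_t\,dt+d\widetilde B_t$ for an $\mathcal F_t$-Brownian motion $\widetilde B$. The process $W$ is Markov, and its increment over time $\delta$ from $w$ has density
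$$y\mapsto e^{-n\delta/2}\,Z(w+y)/Z(w)\tag{3}$$
relative to $\mathcal N(0,\delta I)$. Finally, a Gaussian tail bound gives
$$\mathbb P[\operatorname{sign}(W_T)\ne X]\le ne^{-T/2}=\eta.\tag{4}$$

### 2.2 Flattenings and cumulants

A *flattening* of a tensor is the matrix obtained by dividing its indices into two nonempty groups. We write $\|F\|_*$ for the largest operator norm of a flattening of $F$.

**Proposition 8** (after [Ope26]). *If $\mu$ is $\beta$-semi-log-concave, then for all $w$ and $j\ge3$,*
$$\|\nabla^j\mathcal L(w)\|_*\le(j-1)!\,(4j\sqrt\beta)^j .$$

*Proof.* We repeat the argument of [Ope26] to obtain explicit constants. Let $Y\sim\tau_w\mu*\mathcal N(0,2\beta I)$. Its log-density has Hessian $\preceq-I/(4\beta)$ [Ana+23, proof of Lemma 5]. It therefore satisfies the Poincaré inequality $\operatorname{Var}Q(Y)\le4\beta\,\mathbb E\|\nabla Q(Y)\|^2$ [BL76].

Let $e_\theta(y)=e^{\langle\theta,y\rangle}/\mathbb Ee^{\langle\theta,Y\rangle}$ and $P_a=\nabla_\theta^ae_\theta|_{\theta=0}$. Take a tensor $F$ of order $a\ge1$, and let $Q=\langle F,P_a\rangle$. Since $\nabla_y^ie_\theta=\theta^{\otimes i}e_\theta$, we have $\mathbb E\nabla^iQ(Y)=0$ for $i<a$, while $\nabla^aQ$ is $a!$ times the symmetrization of $F$. Applying the Poincaré inequality $a$ times gives
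$$\mathbb EQ(Y)^2\le(4\beta)^a(a!)^2\|F\|^2 .$$

Now let $\Phi(\theta,\theta')=\mathbb E[e_\theta(Y)e_{\theta'}(Y)]$. For $a,b\ge1$, Cauchy–Schwarz shows that the matrix $\nabla_\theta^a\nabla_{\theta'}^b\Phi(0,0)=\mathbb E[P_a\otimes P_b]$ has operator norm at most $a!\,b!\,(4\beta)^{(a+b)/2}$. This derivative vanishes when exactly one of $a,b$ is zero.

For $j\ge3$, the flattenings of $\nabla^j\mathcal L(w)$ are the mixed derivatives of $\log\Phi$ at $(0,0)$ of total order $j$. By Faà di Bruno's formula, each is a sum over set partitions $\pi$ of $\{1,\dots,j\}$. The term for $\pi$ is $\pm(|\pi|-1)!$ times a tensor product of the matrices above, and this product has norm at most $j!(4\beta)^{j/2}$. Since $\sum_\pi|\pi|!\le j^j$ and $j\le2^j$, the claim follows. □

## 3 Algorithmic framework

*Proof of Lemma 5.* Gaussian integration by parts gives $\bar m(z,\sigma)=\mathbb E[\mathcal L(z+\sigma G)G]/\sigma$. So the bias of the estimator is $\mathbb E[g(G)G]/\sigma$ for a function with $|g|\le\kappa$. Its inner product with any unit vector is at most $\kappa/\sigma$, and hence so is its norm.

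A single copy has norm at most $(\sigma\sqrt n\|G\|+2\kappa)\|G\|/\sigma$. Since $\mathbb E\|G\|^4\le3n^2$, its second moment is at most $16n^3T\kappa^2/\sigma^2$. By Chebyshev's inequality, the average is within $\kappa/\sigma$ of its mean with probability at least $1-\zeta$. □

*Proof of Lemma 7.* Let $\psi=Z/\hat Z\in[1/K,K]$ and $c=\psi(0)$. By (3), $R$ is the likelihood ratio of the true steps to the proposed steps, given the seed and up to the stopping time. In particular $\mathbb ER=1$. Also $\hat R\,\psi(w_{t'})=R\,\psi(w_t)$.

Consider one initial particle, and let $g\ge0$ be a function of a particle's path and seeds. Induction on the stage $i$ gives
$$\mathbb E\sum_{\text{descendants after stage }i}\psi(\text{endpoint})\,g=c\cdot\mathbb E_{\rm ref}[g],\tag{5}$$
where the right side refers to the first $i$ stages of the reference run. The same identity holds starting from any later particle, with $c$ replaced by the value of $\psi$ at its endpoint.

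*First moment.* A finished particle at $w$ creates $\varphi(w)\psi(w)$ entries in expectation. Here $\varphi(w)=\tau_w\mu(\operatorname{sign}w)$, or $\varphi=1/\psi$ if $K\le1+\eta$. In both cases
$$0\le\varphi\le2,\qquad\mathbb E|\varphi(W_T)-1|\le\eta,$$
using (4) in the first case. So by (5), any particle with endpoint $w$ leads to at most $2\psi(w)$ entries in expectation. Also by (5), each of the $H+1$ generations has expected size at most $NK^2$. This proves the last claim.

Let $S(x)$ count the entries equal to $x$. By (5),
$$\frac{\mathbb ES(x)}{Nc}=\mathbb E_{\rm ref}\big[\varphi(W_T);\ \operatorname{sign}(W_T)=x,\ \text{time }T\text{ is reached}\big].$$
Admissibility and (4) then give
$$\Big|\frac{\mathbb ES}{Nc}-1\Big|\le2\eta,\qquad\sum_x\Big|\frac{\mathbb ES(x)}{Nc}-\mu(x)\Big|\le4\eta.\tag{6}$$

*Concentration.* Call an entry *light* if every extension in its ancestry had $R\le U$. Write $S=S'+S''$, where $S'$ counts the light entries. By (5) and admissibility, $\mathbb ES''\le2\eta Nc$.

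Let $Y$ count the light entries that descend from one initial particle. We group ordered pairs of distinct such entries by their last common ancestor. If $\xi=\operatorname{round}(y)$, then $\mathbb E[\xi(\xi-1)]\le y^2$. So an ancestor with endpoint $w$, about to be extended to $w'$, contributes in expectation at most
$$\mathbb E\big[\hat R^2\,(2\psi(w'))^2;\ R\le U\big]=4\psi(w)^2\,\mathbb E[R^2;\ R\le U]\le4UK\psi(w)$$
pairs. An ancestor in the last generation contributes at most $4\psi(w)^2$, which obeys the same bound. Summing with (5), and using $c\ge1/K$, we get
$$\mathbb EY^2\le2c+4(H+1)UKc\le10HUK^2c^2 .$$
The initial particles evolve independently, so $\mathbb E|S'-\mathbb ES'|\le\eta Nc$. Combining this with $\mathbb E|S''-\mathbb ES''|\le4\eta Nc$ and (6) gives $\mathbb E|S/(Nc)-1|\le7\eta$. This is the second claim.

Given the list, the output law has $\ell_1$ distance exactly $|1-S/(Nc)|$ from the vector $S(\cdot)/(Nc)$. By (6), the unconditional output law has $\ell_1$ distance at most $11\eta$ from $\mu$. □

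Our rules call $\mathsf{Smooth}$. For the analysis, define its *ideal version* to return $\bar m(z,\sigma)$ whenever the actual answer would be farther than $2\kappa/\sigma$ from it. The ideal version meets the bound of Lemma 5 for every input and every seed.

**Proposition 9.** *Suppose one extension can be computed in polylogarithmic time, with polynomially many processors and calls to $\mathsf{Smooth}$. Suppose that with the ideal version the rule is $(H,U)$-admissible, where $H$ and $U$ are polynomial. Then in time $H\log(nK/\epsilon)^{O(1)}$, on polynomially many processors, one can run an algorithm that agrees with the ideal Algorithm 1 with probability at least $1-2\eta$. In particular, its output is $\epsilon$-close to $\mu$.*

*Proof.* Abort if the number of particles and entries would exceed $(H+3)NK^2/\eta$. In the ideal algorithm this has probability at most $\eta$. There are then at most a polynomial number $Q$ of calls to $\mathsf{Smooth}$. Each uses Gaussians independent of its input, so Lemma 5 with $\zeta=\eta/Q$ makes all calls agree with the ideal version with probability at least $1-\eta$. Weights are computed, and copies allocated, by prefix sums. The total error is at most $8\eta\le\epsilon$. □

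To check admissibility, let $d_r$ be constant between grid times. Define the *energy* of a stage of the reference run by
$$\mathcal E=\int_t^{t'}\|m_r-d_r\|^2\,dr .$$

**Lemma 10.** *For every stage of the reference run and all $\Theta,\zeta>0$, we have $\mathbb P[\mathcal E\le\Theta\text{ and }R>e^\Theta/\zeta]\le\zeta$.*

*Proof.* Itô's formula gives $d\mathcal L(W_r)=\langle m_r,dW_r\rangle+\frac12(n-\|m_r\|^2)\,dr$. Substituting into (2), we get
$$\log R=\int_t^{t'}\langle m_r-d_r,d\widetilde B_r\rangle+\tfrac12\mathcal E .$$
Add the seeds to the filtration. Then $d$ is adapted and $t,t'$ are stopping times. So $Re^{-\mathcal E}$ is a stochastic exponential, and its expectation is at most $1$. Markov's inequality finishes the proof. □

## 4 Extrapolating the mean

In this section $\mu$ is $\beta$-semi-log-concave. We first show that the score varies smoothly as noise is added. We then prove Lemma 6 and Theorem 1.

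### 4.1 Derivatives along the noising process

Let $p(s,\cdot)$ be the density of $\mu*\mathcal N(0,sI)$, and let $u=\log p$. Up to a function of $s$,
$$u(s,x)=\mathcal L(x/s)-\|x\|^2/(2s).$$
Write $\|\cdot\|_s$ for the $L^2$ norm under $p(s,\cdot)$. Fix $k\ge2$, and let
$$J=2k-1,\qquad\rho=\rho(s)=4J\sqrt{\beta T/s}.$$
We have $-I/s\preceq\nabla^2u\preceq\beta I/s^2$. Together with Proposition 8, this gives, for $s\ge1/T$,
$$\|\nabla^ju\|_*\le(j-1)!\,\rho^j\qquad(2\le j\le J).\tag{7}$$
Let $\mathcal A=\partial_s+\frac12\Delta$, the generator of the process that adds noise.

**Proposition 11.** *For $s\ge1/T$, we have $\|\mathcal A^{k-1}\nabla u\|_s\le\sqrt n\,(3J^2)^{k-1}\rho^J$.*

A direct expansion contains repeated Laplacians, each of which may cost a power of $n$. We will rearrange it so that no tensor is contracted with itself. All functions below are smooth, with derivatives of polynomial growth in $x$. This justifies integrating by parts and differentiating under Gaussian expectations.

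Write $u_I$ for the spatial derivative of $u$ along a list of indices $I$. Subsets of a list refer to positions in it. Since $\partial_sp=\frac12\Delta p$, we may define
$$D_ig=p^{-1}\partial_i(pg)=\partial_ig+u_ig,$$
$$\mathcal Bg=p^{-1}\big(\partial_s-\tfrac12\Delta\big)(pg)=\partial_sg-\tfrac12\Delta g-\langle\nabla u,\nabla g\rangle .$$
These operators commute, because they are conjugates of constant-coefficient operators. We write $D_A$ for the product of the $D_i$ over a list $A$. From the definitions,
$$\mathcal A=\mathcal B+\sum_lD_l\partial_l,\qquad\mathcal B(gh)=g\,\mathcal Bh+h\,\mathcal Bg-\langle\nabla g,\nabla h\rangle.\tag{8}$$
Differentiating $\partial_su=\frac12\Delta u+\frac12\|\nabla u\|^2$ gives, for nonempty $I$,
$$\mathcal Bu_I=\frac12\sum_{\emptyset\ne S\subsetneq I}\ \sum_lu_{S,l}\,u_{I\setminus S,l}.\tag{9}$$
Iterating $hD_lg=D_l(hg)-(\partial_lh)g$ gives $hD_Ag=\sum_{S\subseteq A}(-1)^{|S|}D_{A\setminus S}((\partial_Sh)g)$. Taking $h=u_i$ and using $\partial_i=D_i-u_i$, we obtain
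$$\partial_iD_Ag=D_A\partial_ig-\sum_{\emptyset\ne S\subseteq A}(-1)^{|S|}D_{A\setminus S}(u_{S,i}\,g).\tag{10}$$
Finally, the adjoint of $D_i$ under $p$ is $-\partial_i$. For a vector field $g$, two integrations by parts give
$$\mathbb E\Big(\sum_iD_ig_i\Big)^2=\sum_{i,l}\mathbb E\big[\partial_lg_i\,\partial_ig_l-u_{il}\,g_ig_l\big]\le\|\nabla g\|_s^2+\rho^2\|g\|_s^2.\tag{11}$$
By summation, the inequality also holds when $g$ has further indices.

**Definition 12** (Diagrams). A *diagram* $\Gamma$ has a nonempty, linearly ordered, finite set of vertices. Each vertex $v$ has $\deg v$ legs. Some legs are paired into edges between distinct vertices. One unpaired leg is the *root*, and every other unpaired leg is either *marked* or *free*.

A leg points *down* if it is the root or leads to an earlier vertex, and *up* otherwise. We require every vertex to have a leg of each direction.

Give each leg an index, place $\nabla^{\deg v}u$ at each vertex $v$, and contract along the edges. Call the resulting tensor $F_\Gamma$. If $A$ is the list of marked indices, define
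$$V_\Gamma=\sum_{\text{values of }A}D_AF_\Gamma,\qquad\operatorname{wt}(\Gamma)=|A|+\sum_v\deg v,\qquad\operatorname{cost}(\Gamma)=(2J)^{|A|}\prod_v(\deg v-1)!\,.$$
The cost of a linear combination $\sum\alpha_\Gamma V_\Gamma$ is $\sum|\alpha_\Gamma|\operatorname{cost}(\Gamma)$.

**Lemma 13.** *Let $\operatorname{wt}(\Gamma)\le J$ and $s\ge1/T$.*

1. *$\nabla V_\Gamma$ is a combination of diagrams of weight $\operatorname{wt}(\Gamma)+1$, of cost at most $J\operatorname{cost}(\Gamma)$. In each, the new index is a free leg, and the number of marked legs has not increased.*
2. *$\mathcal AV_\Gamma$ is a combination of diagrams of weight $\operatorname{wt}(\Gamma)+2$, of cost at most $3J^2\operatorname{cost}(\Gamma)$.*
3. *$\|V_\Gamma\|_s\le\sqrt n\,\operatorname{cost}(\Gamma)\,\rho^{\operatorname{wt}(\Gamma)}$.*

*Proof.* (1) Apply (10) to $g=F_\Gamma$. By the product rule, the first term adds a free leg to some vertex $v$. This multiplies the cost by $\deg v$.

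The term for $S$ adds a last vertex, which is joined to the formerly marked legs in $S$ and has one free leg. This is a diagram, and its cost is multiplied by $|S|!/(2J)^{|S|}$. These factors sum to at most $\sum_{a\ge1}(|A|/2J)^a\le|A|$. In both cases the weight increases by one, and the total factor is at most $\operatorname{wt}(\Gamma)\le J$.

(2) Use (8). To obtain $\sum_lD_l\partial_lV_\Gamma$, apply part 1 and mark the new leg. This adds two to the weight and multiplies the cost by at most $2J^2$.

It remains to expand $\mathcal BV_\Gamma=\sum D_A\mathcal BF_\Gamma$. By (8) and (9), there are two kinds of terms, and both add two to the weight.

- With coefficient $-1$, an edge is added between two distinct vertices $v,v'$. The result is a diagram, and its cost is multiplied by $\deg v\deg v'$.
- With coefficient $\frac12$, the legs of a vertex $v$ are divided between two new vertices joined by an edge, each receiving at least one old leg. Some down leg and some up leg of $v$ must be separated, since otherwise all its legs would lie on one side. Put the two vertices in the place of $v$, with the holder of that down leg first. The new edge points up from the first and down from the second, so the result is a diagram.

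For $\deg v=q$, the cost factors of the second kind sum to
$$\frac12\sum_{a=1}^{q-1}\binom qa\frac{a!(q-a)!}{(q-1)!}=\binom q2 .$$
The two kinds together therefore contribute a factor of at most $\frac12(\sum_v\deg v)^2\le J^2/2$.

(3) We induct on the number of marked legs. Suppose there are none. View $F_\Gamma$ as a linear map from the root index to the free indices. Processing the vertices in order writes this map as a composition. Each factor is the flattening of a vertex from its down legs to its up legs, tensored with an identity. By (7), the operator norm is at most $\operatorname{cost}(\Gamma)\rho^{\operatorname{wt}(\Gamma)}$. The domain has dimension $n$, so the Frobenius norm is at most $\sqrt n$ times this.

Otherwise, declare one marked leg free, obtaining $\Gamma'$. Its weight is one less and its cost is $\operatorname{cost}(\Gamma)/2J$. By (11), part 1, and induction,
$$\|V_\Gamma\|_s\le\|\nabla V_{\Gamma'}\|_s+\rho\|V_{\Gamma'}\|_s\le\frac{J+1}{2J}\,\sqrt n\,\operatorname{cost}(\Gamma)\,\rho^{\operatorname{wt}(\Gamma)}.\qquad\square$$

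*Proof of Proposition 11.* By (9), $\mathcal Bu_i=0$, so $\mathcal Au_i=\sum_lD_lu_{il}$. This is a diagram with one vertex, a root, and one marked leg. It has weight $3$ and cost $2J\le3J^2$. Applying part 2 of Lemma 13 another $k-2$ times gives diagrams of weight $J$ and total cost at most $(3J^2)^{k-1}$. Now apply part 3. □

*Proof of Lemma 6.* The first two claims follow from $|a_j|\le2$.

The central difference of order $2k$ annihilates polynomials of degree below $2k$. Applying it to $j\mapsto P(j^2)$ gives
$$\sum_{j=1}^ka_jP(j^2)=P(0)\qquad\text{whenever }\deg P\le k-1.\tag{12}$$

Let $s=1/t$ and $x=W_t/t$, so that $x\sim p(s,\cdot)$. For $v\ge0$, set
$$g(v)=\mathbb E_G\big[\nabla u(s+v,\,x+\sqrt v\,G)\big].$$
Differentiating in $v$ applies $\mathcal A$ inside the expectation. Moreover $x+\sqrt vG\sim p(s+v,\cdot)$ and $\rho(s+v)\le\rho(s)$. By Jensen's inequality and Proposition 11,
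$$\|g^{(k-1)}(v)\|_s\le\sqrt n\,(3J^2)^{k-1}\rho^J,\qquad\rho=\rho(s).$$
If $\Pi$ is the Taylor polynomial of $g$ at $0$ of degree $k-2$, then $\|g(v)-\Pi(v)\|_s$ is at most $v^{k-1}$ times this bound.

The identity $m(y/s')=y+s'\nabla u(s',y)$ shows that
$$\mathbb E_G\Big[m\Big(\frac{x+\sqrt vG}{s+v}\Big)\Big]=x+(s+v)g(v).$$
At $v=0$ this is $m(W_t)$. At $v_j=r_js\le s$ it is the $j$-th smoothed mean in (1). Apply (12) to the polynomial $x+(s+v)\Pi(v)$, of degree at most $k-1$, to get
$$b_t(W_t)-m(W_t)=\sum_ja_j(s+v_j)\big(g(v_j)-\Pi(v_j)\big).$$
Since $v_j\le k^2\gamma s$, the $L^2$ norm of the right side is at most
$$4k\sqrt n\,s\rho\,\big(3J^2k^2\gamma\,s\rho^2\big)^{k-1}.$$
Here $s\rho^2=16J^2\beta T$, so the quantity in parentheses is at most $768k^6\gamma\beta T\le1/2$. Also $s\rho\le8k\sqrt{\beta T/t}$. The norm is therefore at most $64k^22^{-k}\sqrt{n\beta T/t}$. □

### 4.2 The extension rule

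Lemma 6 gives accuracy only at typical points, and Picard iterates need not be typical. This causes no difficulty: convergence of the iteration uses only the Lipschitz bound, and accuracy is needed only along the reference run.

*Proof of Theorem 1.* Choose $k=O(\log(n/\epsilon))$ so that the last bound of Lemma 6 is at most $\eta/(4T)$ for all $t\ge1/(2n)$. Let $\hat b_t$ be (1) with the ideal $\mathsf{Smooth}$ in place of $\bar m$, using new randomness in each evaluation. All smoothing radii lie in $[\sqrt{\gamma t}/2,\sqrt T]$, so
$$\|\hat b_t(w)-b_t(w)\|\le E/\sqrt t,\qquad E:=8k\kappa/\sqrt\gamma .$$
Let $\theta=1/(16E^2)$, and take an inverse-polynomial mesh $\delta\le\min(\eta,\theta)/(4n)$.

The first stage uses zero drift up to a grid time $t_1\in[1/(2n),1/n]$. Its energy is at most $1$.

A later stage starting at $t$ ends at the last grid time $t'\le\min(T,(1+\theta)t)$. Unless $t'=T$, we have $t'\ge(1+\theta/2)t$. So time $T$ is reached after
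$$H=O\big(\log(2nT)/\theta\big)=\beta\cdot\log(nK/\epsilon)^{O(1)}$$
stages.

In such a stage, draw a random walk $(\xi_r)$ with $\xi_t=0$ and steps $\mathcal N(0,\delta I)$. For all grid times $r\in[t,t']$ in parallel, compute
$$y^0_r=w_t+\xi_r,\qquad y^{a+1}_r=w_t+\xi_r+\delta\sum_{t\le r'<r}\hat b_{r'}(y^a_{r'})\qquad(a=0,\dots,M),$$
where $M=\lceil\log_2\sqrt{nT}\rceil$. Output $w_r=y_r^{M+1}$, with the drifts $d_r=\hat b_r(y^M_r)$ from the last iteration. This takes polylogarithmic time.

The drift $d_r$ depends only on the seed and on $\xi$ up to time $r$. Also $\xi_r=w_r-w_t-\delta\sum_{t\le r'<r}d_{r'}$. By induction on $r$, for each seed every path $w$ comes from exactly one $\xi$, and $d_r$ is a function of the path up to time $r$. So this is an extension rule.

We next bound $d_r-b_r(w_r)$ for every seed and every path. Put $h=t'-t\le\theta t$ and $\alpha=E/\sqrt t$, and note that $2k\beta h\le1/2$. Let $e_a=\max_r\|y_r^{a+1}-y_r^a\|$. By Lemma 6,
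$$e_0\le h(2k\sqrt n+\alpha),\qquad e_{a+1}\le h(2k\beta e_a+2\alpha)\le e_a/2+2h\alpha .$$
Since $2^{-M}\cdot2k\sqrt n\le2k/\sqrt T\le\alpha$, we get $e_M\le6h\alpha$. Hence $\|d_r-b_r(w_r)\|\le\alpha+2k\beta e_M\le4\alpha$, and
$$\delta\sum_{t\le r<t'}\|d_r-b_r(w_r)\|^2\le16E^2\theta=1.\tag{13}$$

Now consider the reference run. Write $\underline r$ for the last grid time at or before $r$, and let
$$\Psi=\int_{t_1}^T\|m_r-b_{\underline r}(W_{\underline r})\|^2\,dr .$$
Because $m_r$ is a martingale, the integrand has expectation
$$\mathbb E\|m_r\|^2-\mathbb E\|m_{\underline r}\|^2+\mathbb E\|m_{\underline r}-b_{\underline r}(W_{\underline r})\|^2 .$$
By telescoping, the difference of the first two terms integrates to at most $n\delta\le\eta/4$. The last term integrates to at most $\eta/4$.

So $\Psi\le1$ with probability at least $1-\eta/2$. On this event, (13) shows that every stage has energy at most $4$. By Lemma 10 and a union bound, the rule is $(H,\,2e^4H/\eta)$-admissible. Proposition 9 completes the proof. □

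## 5 Arbitrary distributions

Without a covariance bound, $m_t$ may move abruptly. But its expected quadratic variation is at most $n$, so abrupt moves are rare. We estimate the mean from a Brownian bridge over the recent past, and keep that drift until the weight becomes large.

*Proof of Theorem 2.* Take the least $\ell$ for which $\delta=T/2^\ell$ satisfies $512n^4T\delta\le\eta/3$. Set
$$\lambda=\lceil\kappa^2\rceil,\qquad q=\big\lceil\log_2(3\ell(2\lambda+1)/\eta)\big\rceil,$$
$$H=(\ell+1)\big\lceil1+11\ell\lambda q\sqrt{nT}\big\rceil,\qquad U_0=3e^{16}HK^2/\eta .$$

*The rule.* The stages cycle through the scales $h=\delta,2\delta,4\delta,\dots,T$. Suppose a stage of scale $h$ starts at time $t<T$. Let $I=[a,a+h)$ be the interval containing $t$ for which $a$ is a multiple of $h$. We call such intervals *dyadic*.

If $a<2\lambda h$, use zero drift. Otherwise, use as a constant drift the projection onto $[-1,1]^n$ of
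$$\mathsf{Smooth}\Big(\tfrac12(w_{a-2\lambda h}+w_a),\ \sqrt{\lambda h/2}\Big).$$
Stop at time $a+h$, or at the first grid time at which the running value of $\hat R$ exceeds $U_0$, whichever comes first. To implement this in polylogarithmic time, generate the path up to $a+h$ and evaluate $\hat R$ on all its prefixes.

*Good intervals.* In the reference run, let $\bar m_I$ be the value of $\bar m$ at the arguments above. It lies in $[-1,1]^n$, so the ideal drift is within $3/\sqrt h$ of it. Call a dyadic interval *good* if $h=\delta$, or if
$$a\ge2\lambda h\quad\text{and}\quad\int_I\|m_r-\bar m_I\|^2\,dr\le1 .$$
Call it *bad* otherwise. This depends only on $W$.

A stage of scale $\delta$ always finishes its interval. A stage on a longer good interval has energy at most $(1+3)^2=16$. If it stops early, then $R>U_0/K^2$. By Lemma 10, with probability at least $1-\eta/3$, every stage on a good interval finishes that interval.

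*Counting bad intervals.* Fix $h>\delta$ and an interval with $a\ge2\lambda h$. Put $a'=a-\lambda h$ and $a''=a-2\lambda h$. The vector $W_{a'}-\frac12(W_{a''}+W_a)$ has law $\mathcal N(0,\frac{\lambda h}2I)$, and it is independent of $W$ outside $(a'',a)$. So $\bar m_I$ is the conditional expectation of $m_{a'}$ given $W$ outside $(a'',a)$. For $r\in I$, Jensen's inequality and the martingale property give
$$\mathbb E\big[\|m_r-\bar m_I\|^2\mid\mathcal F_{a''}\big]\le\mathbb E\big[\|m_r-m_{a'}\|^2\mid\mathcal F_{a''}\big]\le\mathbb E\big[\|m_{a+h}\|^2-\|m_{a''}\|^2\mid\mathcal F_{a''}\big].$$
By Markov's inequality, $\mathbb P[I\text{ is bad}\mid\mathcal F_{a''}]$ is at most $h$ times the right side.

Divide these intervals into $2\lambda+1$ classes according to $a/h$ modulo $2\lambda+1$. Within a class, the windows $[a'',a+h]$ are consecutive, and the status of an interval is known at the end of its window. The bounds above telescope. So, conditionally on the past at the start of any window, the expected number of bad intervals still to come in the class is at most $hn$.

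Each further batch of $\lceil2hn\rceil$ bad intervals therefore occurs with conditional probability at most $1/2$. By a union bound, with probability at least $1-\eta/3$, every class at every scale has at most $q\lceil2hn\rceil$ bad intervals.

On this event, a scale $h\le\sqrt{T/n}$ has at most
$$2\lambda+(2\lambda+1)\,q\,(2\sqrt{nT}+1)\le11\lambda q\sqrt{nT}$$
bad intervals. A larger scale has at most $\sqrt{nT}$ intervals altogether.

*Reaching time $T$.* Starting from $[0,T)$, bisect bad intervals until all pieces are good. This gives a partition into at most $1+11\ell\lambda q\sqrt{nT}$ good intervals. In each cycle of $\ell+1$ stages, the run finishes the piece in which it began. Indeed, when the scale of that piece comes up, either the run has already left it, or that stage finishes it. So time $T$ is reached within $H$ stages.

*Bounding the weights.* An increment of $W$ over time $\delta$ has fourth moment at most $32n^2\delta^2$. So with probability at least $1-512n^4T\delta\ge1-\eta/3$, all grid increments have norm at most $1/(2\sqrt n)$.

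Since $\|d_r\|\le\sqrt n$ and $\mathcal L$ is $\sqrt n$-Lipschitz, each step then multiplies $R$ by at most $e$. Before the last step of a stage we have $\hat R\le U_0$, and so $R\le K^2U_0$. Hence every stage ends with $R\le eK^2U_0$.

The three failure probabilities sum to at most $\eta$, so the rule is $(H,eK^2U_0)$-admissible. Proposition 9 completes the proof. □

*Proof of Corollary 3.* The tilt $\tau_w\mu$ satisfies the same hypotheses as $\mu$, with weights $f(x)e^{\langle w,x\rangle}$ and oracle $\hat Z(w+\cdot)$. So we may take $w=0$. Run the sampler with $\epsilon^2$ in place of $\epsilon$, so that $\eta=\epsilon^2/10$, and output $\hat Z(0)S/N$. By Lemma 7, Markov's inequality, and Proposition 9, the relative error exceeds $\epsilon$ with probability at most $7\eta/\epsilon+2\eta\le\epsilon$. □

## 6 Limits on the oracle error

*Proof of Proposition 4.* (a) Let $A$ be a uniformly random subset of the cube of size $\lceil2^n/K\rceil$. Let $f=K$ on $A$ and $f=1$ elsewhere, so that $\mu(A)\ge1/2$. The function $\hat Z(w)=\prod_i2\cosh w_i$ is a $K$-approximate oracle that does not depend on $A$.

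Let $\nu$ be the tilt by $w$ of the uniform distribution. Then $\tau_w\mu\le K\nu$. For a unit vector $v$, the variable $\xi=\langle v,x-\operatorname{mean}(\nu)\rangle$ is $1$-sub-Gaussian under the product measure $\nu$, so $\mathbb E_\nu e^{\xi^2/4}\le\sqrt2$. Jensen's inequality gives $\mathbb E_{\tau_w\mu}\,\xi^2\le4\log(\sqrt2K)$. Thus $\mu$ is $O(\log K)$-semi-log-concave.

Suppose an algorithm makes at most $Q$ evaluations of $f$. Compare it with the run in which every evaluation returns $1$, which is independent of $A$. The real output can lie in $A$ only if a query or the output of that run lies in $A$. This has probability at most $2(Q+1)/K$. A correct sampler lands in $A$ with probability at least $1/4$, so $Q\ge K/8-1$.

(b) For $n=1$, consider $f_\pm(x)=1\pm4\epsilon x$. The function $2\cosh w$ is a $1/(1-4\epsilon)$-approximate oracle for both. The two distributions are at total variation distance $4\epsilon$, so no output law is $\epsilon$-close to both. □

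## References

[ACV24] N. Anari, S. Chewi, and T.-D. Vuong. "Fast parallel sampling under isoperimetry". COLT 2024. arXiv:2401.09016.

[AGR24] N. Anari, R. Gao, and A. Rubinstein. "Parallel sampling via counting". STOC 2024. arXiv:2408.09442.

[Ana+23] N. Anari, Y. Huang, T. Liu, T.-D. Vuong, B. Xu, and K. Yu. "Parallel discrete sampling via continuous walks". STOC 2023, pp. 103–116.

[Ana+25] N. Anari, C. Baronio, CJ Chen, A. Haqi, F. Koehler, A. Li, and T.-D. Vuong. "Parallel sampling via autospeculation". 2025. arXiv:2511.07869.

[AV94] D. Aldous and U. Vazirani. "'Go with the winners' algorithms". FOCS 1994.

[BL76] H. J. Brascamp and E. H. Lieb. "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation". *J. Funct. Anal.* 22 (1976).

[Del04] P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.

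[Eld13] R. Eldan. "Thin shell implies spectral gap up to polylog via a stochastic localization scheme". *Geom. Funct. Anal.* 23 (2013).

[EM22] A. El Alaoui and A. Montanari. "An information-theoretic view of stochastic localization". *IEEE Trans. Inform. Theory* 68 (2022).

[ES22] R. Eldan and O. Shamir. "Log concavity and concentration of Lipschitz functions on the Boolean hypercube". *J. Funct. Anal.* 282 (2022).

[GCS26] K. Gatmiry, S. Chen, and A. Salim. "High-accuracy and dimension-free sampling with diffusions". 2026. arXiv:2601.10708.

[Har+26] D. G. Harris, V. Kolmogorov, H. Liu, Y. Yin, and Y. Zhang. "Near-optimal parallel approximate counting via sampling". 2026. arXiv:2604.01263.

[JVV86] M. Jerrum, L. Valiant, and V. Vazirani. "Random generation of combinatorial structures from a uniform distribution". *Theoret. Comput. Sci.* 43 (1986).

[NS17] Y. Nesterov and V. Spokoiny. "Random gradient-free minimization of convex functions". *Found. Comput. Math.* 17 (2017).

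[Ope26] OpenAI. "Subpolynomial query complexity for well-conditioned log-concave sampling". Preprint, github.com/openai/math, September 2026.

[Roh+25] D. Rohatgi et al. "Taming imperfect process verifiers: a sampling perspective on backtracking". Preprint, 2025.

[SJ89] A. Sinclair and M. Jerrum. "Approximate counting, uniform generation and rapidly mixing Markov chains". *Inform. and Comput.* 82 (1989).

[SL19] R. Shen and Y. T. Lee. "The randomized midpoint method for log-concave sampling". NeurIPS 2019.

[Wu+23] L. Wu, B. Trippe, C. Naesseth, D. Blei, and J. Cunningham. "Practical and asymptotically exact conditional sampling in diffusion models". NeurIPS 2023.
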